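# ORACLE INEQUALITIES FOR THE WAVELET ESTIMATOR IN THE NONPARAMETRIC REGRESSION MODEL WITH UNKNOWN NEGATIVE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of the resolution level of the wavelet regression estimator when the errors are negatively dependent and their law and covariances are unknown. For stationary negatively associated errors with finite variance and $n=2^J$ equispaced design points, a simple data-driven rule attains, for every regression function, the risk of the best fixed level up to a constant factor. The loss is taken against the step function through the true values, and a fixed number of the finest levels is excluded from the comparison. For negatively orthant dependent errors with bounded moments of some order $p>4$, stationary or not, and designs of mesh $O(1/n)$, the same rule does so up to an additive remainder $O(n^{-1/2})$. No estimator can improve the order of this remainder, and for pairwise independent errors no estimator has a remainder tending to zero. The three dependence conditions thus carry three different costs of adaptation.

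*2020 Mathematics Subject Classification.* 62G08, 62G20, 60E15.

*Key words and phrases.* Negatively orthant dependent random variables, negative association, wavelet estimator, oracle inequality, complete consistency.

## 1. Introduction

We work with the fixed design regression model

$$Y_i=g(x_i)+\vartheta_i,\qquad 1\le i\le n, \tag{1.1}$$

where $g$ is an unknown function on $[0,1]$, the points $0\le x_1\le\dots\le x_n\le1$ are nonrandom, and the $\vartheta_i$ are random errors. Put $s_0=0$, $s_n=1$, $s_i=(x_i+x_{i+1})/2$ for $0<i<n$, and $\Gamma_i=[s_{i-1},s_i)$. The wavelet estimator of Antoniadis et al. [1] at resolution level $m$ is

$$\widehat g_m(x)=\sum_{i=1}^nY_i\int_{\Gamma_i}E_m(x,s)\,ds, \tag{1.2}$$

where $E_m$ is the kernel of the orthogonal projection $P_m$ onto the $m$th space of a multiresolution analysis. The errors will satisfy one of the following conditions.

**Definition 1.1.** Random variables $X_1,\dots,X_n$ are *negatively orthant dependent* (NOD) if, for all real $t_1,\dots,t_n$,

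$$\mathrm P(X_i>t_i\text{ for all }i)\le\prod_i\mathrm P(X_i>t_i),\qquad \mathrm P(X_i\le t_i\text{ for all }i)\le\prod_i\mathrm P(X_i\le t_i).$$

They are *negatively associated* (NA) if any two bounded nondecreasing functions of disjoint subfamilies have nonpositive covariance. An infinite sequence has either property if all its finite subfamilies do.

NA implies NOD, but not conversely (Joag-Dev and Proschan [11]). Weighted estimators have been analysed by Liang and Jing [15] under NA errors and by Wang and Si [18] under NOD errors. For (1.2) with NOD errors, Ding [8] obtained pointwise almost sure consistency under moments of order above $3/2$, and complete consistency under domination by a variable with three moments. The level in [8] is deterministic, with $2^m=O(n^{1/3})$.

The accuracy of (1.2), however, depends on $m$, and the best $m$ depends on $g$ and on the covariances. Negative correlation can make the best risk much smaller than under independence (Beran and Feng [4]). It is not clear that this gain is available without knowing the covariances. Selectors designed for independent errors are misled by correlation, because a pattern in the noise can pass for a pattern in $g$; see Hart [9] and Opsomer et al. [16].

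For independent errors, Baraud [2] proved oracle inequalities under moments of order larger than two. For dependent errors, Johnstone and Silverman [12] used level-dependent thresholds with stationary Gaussian noise, Krivobokova et al. [14] estimated the mean and the autocovariance jointly, and Yu et al. [20] obtained the classical rates for thresholding under negatively superadditive dependence. The closest work is that of Caron et al. [5]; see also [6]. It gives an oracle inequality for Gaussian errors, including anti-persistent ones, with a penalty that depends on the covariance matrix.

This paper asks whether negative dependence alone is enough to choose $m$. More precisely, we look for the smallest remainder in an inequality

$$\text{risk of one estimator}\ \le\ C\times\text{risk of the best fixed level}\ +\ \text{remainder},$$

valid for all $g$ and all error laws in a class, with a constant $C$. The answers, stated precisely in Section 2, are as follows.

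| Errors | Design | Order of the optimal remainder |
|---|---|---|
| stationary NA, finite variance | equispaced, $n=2^J$ | $0$ |
| NOD, bounded moments of order $p>4$ | mesh $O(1/n)$ | $n^{-1/2}$ |
| bounded, pairwise independent | equispaced | $1$ |

The mean square risk of a fixed level depends on the errors only through their covariances, so it cannot distinguish these conditions. The distinction appears when the level is chosen from the data. To our knowledge, neither the first inequality nor this separation of NA from NOD was known.

Our rule compares estimators at successive levels. This idea comes from the quasi-optimality criterion for inverse problems, and so does its analysis under a growth condition on the noise; see Bauer and Reiß [3] and Kindermann and Neubauer [13]. The main work here is to derive such a condition from negative dependence, and to find how far it can fail under NOD.

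Section 2 contains the assumptions and the results, Section 3 the lemmas, and Section 4 the proofs of the results.

We write $\|\cdot\|$ for the $L^2$ norm, $|\cdot|$ for Euclidean norm or length, and $\chi_T(x)=\max(-T,\min(x,T))$. For a vector $y$ we put $\bar y=\sum_iy_i1_{\Gamma_i}$, and $\bar g=\sum_ig(x_i)1_{\Gamma_i}$. Thus $\widehat g_m=P_m\bar Y$. Empty cells are discarded. Unless stated otherwise, positive constants $C,c$ depend only on the wavelet system and the parameters $A,L,p$ below. They never depend on $n$, $g$ or the law of the errors. The constants $C_*,C_0,C_1$ are also independent of $L$.

## 2. Assumptions and main results

Let $\mathcal X$ be $\mathbb R$ or $[0,1]$, and let $r\in\mathbb N$ and $A\ge1$ be constants.

**(A1)** $W_{m_0}\subset W_{m_0+1}\subset\cdots$, $m_0\ge0$, are closed subspaces of $L^2(\mathcal X)$ with orthonormal bases $\{\phi_{mk}\}_k$ indexed by integers, such that:

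- $\phi_{mk}$ vanishes outside $2^{-m}[k-r,k+r]$, is bounded by $A2^{m/2}$, and is Lipschitz on $\mathcal X$ with constant $A2^{3m/2}$;
- the kernel $E_m(x,s)=\sum_k\phi_{mk}(x)\phi_{mk}(s)$ reproduces affine functions;
- $\phi_{mk}(x)=2^{m/2}\phi(2^mx-k)$ for $r\le k\le2^m-r$, where $\phi$ is fixed and $\int\phi=1$.

**(A2)** $\max_i|\Gamma_i|\le A/n$.

**(A3)** $x_i=(i-1/2)/n$, so that $\Gamma_i=[(i-1)/n,i/n)$.

Assumption (A1) holds for Daubechies systems with at least three vanishing moments, both on the line and in the boundary-corrected form of Cohen et al. [7]. Assumption (A2) is the design condition of [8], and (A3) is a special case of it.

Fix an integer $L\ge L_0$, where $L_0$ is determined in the proofs and depends only on the wavelet system and $A$. Let $J=\lfloor\log_2n\rfloor\ge m_0+L$, and put

$$\mathcal G=\{J-L,J-2L,\dots\}\cap[m_0,\infty),\qquad D_m=\|\widehat g_{m+L}-\widehat g_m\|.$$

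We select the level

$$\widehat m=\max\{m\in\mathcal G:\ m-L\in\mathcal G,\ D_{m-L}>D_m/2\}, \tag{2.1}$$

with $\widehat m=\min\mathcal G$ if this set is empty, and we write $\widehat g=\widehat g_{\widehat m}$. In words, we start from the finest scale and discard details for as long as their norm at least halves at each step. The benchmark is

$$R^*=\min_{m_0\le m\le J-L}\mathrm E\|\widehat g_m-\bar g\|^2 .$$

The target is $\bar g$ because no smoothness of $g$ is assumed.

**Theorem 2.1.** *Assume (A1), (A3) and $n=2^J$. Let $\{\vartheta_i\}$ be a strictly stationary NA sequence, and let $g$ be arbitrary.*

(i) *If $\mathrm E\vartheta_1=0$ and $\mathrm E\vartheta_1^2<\infty$, then*
$$\mathrm E\|\widehat g-\bar g\|^2\le CR^* .$$

(ii) *Without any moment condition, for each $m\in\mathcal G$,*
$$\mathrm P\Big(\|\widehat g-\bar g\|>C\big(\|\bar g-P_m\bar g\|+\|P_{m+L}\bar\vartheta\|\big)\Big)\le C2^{-4m}.$$

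**Theorem 2.2.** *Assume (A1) and (A2). Let $\vartheta_1,\dots,\vartheta_n$ be NOD with $\mathrm E\vartheta_i=0$ and $\mathrm E|\vartheta_i|^p\le\sigma^p$ for some $p>4$. Then, for every $g$,*
$$\mathrm E\|\widehat g-\bar g\|^2\le CR^*+C\sigma^2n^{-1/2}.$$

**Theorem 2.3.** *Assume (A1) and (A3). There is $c>0$ such that the following statements hold for every $n$ and every estimator $\widetilde g$ based on $Y_1,\dots,Y_n$.*

(i) *If $1\le K\le cn^{1/6}$, there are a function $g=\bar g$ with $|g|\le1$ and a strictly stationary, mean zero NOD sequence with $\mathrm P(|\vartheta_1|>t)\le3e^{-t}$ for $t>0$, such that*
$$\mathrm E\|\widetilde g-\bar g\|^2\ge KR^*+cK^{-2}n^{-1/2}.$$

(ii) *If $1\le K\le cn^{1/2}$, there are a function $g=\bar g$ with $|g|\le1$ and a strictly stationary, mean zero, pairwise independent sequence with $|\vartheta_1|\le1$, such that*
$$\mathrm E\|\widetilde g-\bar g\|^2\ge KR^*+cK^{-1}.$$

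*The function and the error law may depend on $n$, $K$ and $\widetilde g$.*

**Corollary 2.1.** *Under the assumptions of Theorem 2.1(i), let $\mathcal X=[0,1]$, let $g$ be Hölder of order $\nu>0$, and let $E_m$ reproduce polynomials of degree less than $\nu$. If $\operatorname{Var}(\vartheta_1+\dots+\vartheta_k)=O(k^{2-\gamma})$ for some $\gamma\in[1,2]$, then*
$$\mathrm E\|\widehat g-g\|^2=O\big(n^{-2\nu\gamma/(2\nu+\gamma)}\big).$$

**Corollary 2.2.** *Let the assumptions of Theorem 2.2 hold for every $n$, with the same $p$ and $\sigma$. If $g$ is continuous on $[0,1]$ and is extended by zero, then $\|\widehat g-g\|\to0$ completely, and hence almost surely.*

**Remark 2.1.** Caron et al. [5, Corollary 3.3] obtain the rate of Corollary 2.1 for Gaussian errors and Besov smoothness below one, with a penalty depending on $\gamma$. The rule (2.1) uses neither $\nu$ nor $\gamma$, nor any estimate of a covariance. Fractional Gaussian noise with Hurst index $1-\gamma/2\in(0,1/2]$ is covered, since Gaussian variables with nonpositive covariances are NA [11].

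**Remark 2.2.** With $K$ fixed, Theorem 2.3(i) shows that the remainder in Theorem 2.2 has the optimal order, even for stationary errors with exponential tails. It also shows that, under NOD, an inequality without remainder needs a constant of order at least $n^{1/6}$. It does not exclude rates faster than $n^{-1/2}$ on a given smoothness class. The remainder of order one in the pairwise independent case is attained trivially by $\bar Y$. We have not tried to optimize $L_0$ or the constants.

## 3. Some lemmas

Throughout, (A1) and (A2) are in force. Put

$$\beta_m=\|\bar g-P_m\bar g\|,\qquad e_m=\|P_m\bar\vartheta\|,\qquad v_m=\mathrm Ee_m^2,\qquad \Delta_m=\big(e_m-\tfrac16e_{m+L}\big)_+ .$$

Then $\beta_m$ is nonincreasing, $e_m$ is nondecreasing, and $\mathrm E\|\widehat g_m-\bar g\|^2=\beta_m^2+v_m$.

**Lemma 3.1** ([11], [17], [19]).

(i) *If $X_1,\dots,X_n$ are NOD and the $f_i$ are all nondecreasing or all nonincreasing, then the $f_i(X_i)$ are NOD. If also $f_i\ge0$, then $\mathrm E\prod f_i(X_i)\le\prod\mathrm Ef_i(X_i)$. Square integrable NOD variables have nonpositive covariances.*

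(ii) *Functions of disjoint subfamilies of an NA family are NA, provided they are all nondecreasing or all nonincreasing.*

(iii) *For centered NOD variables, $q\ge2$ and $n\ge3$,*
$$\mathrm E\Big|\sum X_i\Big|^q\le C_q\log^qn\Big\{\sum\mathrm E|X_i|^q+\Big(\sum\mathrm EX_i^2\Big)^{q/2}\Big\}.$$

It is immediate from Definition 1.1 that a union of independent NOD families is NOD. So is a mixture of NOD laws with the same one-dimensional marginals.

The next lemma gives the order of the stochastic error. Identity (3.3) in its proof is of a type familiar from Dirichlet forms.

**Lemma 3.2.** *Let the errors be centered, with variances at most $\sigma^2$ and nonpositive covariances. Put $Z_i=|\Gamma_i|\vartheta_i$ and $\omega_{il}=-\operatorname{Cov}(Z_i,Z_l)$, and let $t_i$ be the midpoint of $\Gamma_i$. For $m_0\le m\le J$,*

$$v_m\asymp2^m\Big\{\operatorname{Var}\Big(\sum_iZ_i\Big)+G_m\Big\},\qquad G_m=\sum_{i\ne l}\omega_{il}\min\big(1,4^m|t_i-t_l|^2\big). \tag{3.1}$$

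*Consequently, for $m\le m'\le J$,*

$$v_m\le C\sigma^22^m/n,\qquad v_{m'}\le C8^{m'-m}v_m. \tag{3.2}$$

*Proof.* For vectors $b_i$ in a Hilbert space put $\mathcal E(b)=\mathrm E\|\sum Z_ib_i\|^2$. Expanding the square gives

$$\mathcal E(b)=\mathcal E\big((\|b_i\|)_i\big)+\sum_{i\ne l}\omega_{il}\big(\|b_i\|\|b_l\|-\langle b_i,b_l\rangle\big). \tag{3.3}$$

Each bracket in the sum lies between $0$ and $\frac12\|b_i-b_l\|^2$.

Let $a_i$ be the average of $2^{-m/2}E_m(x,\cdot)$ over $x\in\Gamma_i$. Then $v_m=2^m\mathcal E(a)$. Write $\delta_{il}=\min(1,2^m|t_i-t_l|)$. The mean distance between points of $\Gamma_i$ and $\Gamma_l$ is $|t_i-t_l|$, so (A1) gives $\|a_i\|\le C$ and $\|a_i-a_l\|\le C\delta_{il}$.

For an affine function $\ell$, let $f\in W_m$ be the sum of those terms $\langle\ell,\phi_{mk}\rangle\phi_{mk}$ for which the support of $\phi_{mk}$ meets $\Gamma_i\cup\Gamma_l$. The number of terms is bounded, and $f=\ell$ on both cells. Hence $\langle a_i,f\rangle=2^{-m/2}\ell(t_i)$, and likewise for $l$.

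For $\ell=1$ we have $\|f\|\le C2^{-m/2}$, so $\|a_i\|\ge c$. For $\ell(x)=(x-t_i)/(t_l-t_i)$ we have $\|f\|\le C2^{-m/2}/\delta_{il}$, so $\|a_l-\lambda a_i\|\ge c\delta_{il}$ for every real $\lambda$. Taking $\lambda=\|a_l\|/\|a_i\|$ gives $\|a_i\|\|a_l\|-\langle a_i,a_l\rangle\ge c\delta_{il}^2$. By (3.3),

$$\mathcal E(a)\ge\mathcal E\big((\|a_i\|)_i\big)+cG_m. \tag{3.4}$$

Choose constants with $0<2\alpha\le\|a_i\|\le\alpha'/2$. Apply (3.3) to $b_i=(a_i,(\alpha'^2-\|a_i\|^2)^{1/2})$ and then to $b_i=(\alpha,(\|a_i\|^2-\alpha^2)^{1/2})$. In both cases $\|b_i-b_l\|\le C\delta_{il}$, and dropping the second coordinate can only decrease $\mathcal E(b)$. We obtain

$$\mathcal E(a)\le\alpha'^2\operatorname{Var}\Big(\sum Z_i\Big)+CG_m,\qquad \alpha^2\operatorname{Var}\Big(\sum Z_i\Big)\le\mathcal E\big((\|a_i\|)_i\big)+CG_m .$$

With (3.4), these prove (3.1). Finally, (3.2) follows from $G_{m+1}\le4G_m$ and

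$$\operatorname{Var}\Big(\sum Z_i\Big)+\sum_{i\ne l}\omega_{il}=\sum\operatorname{Var}Z_i\le A\sigma^2/n. \qquad\square$$

**Lemma 3.3.** *For every realization of the errors and every $m\in\mathcal G$,*
$$\|\widehat g-\bar g\|\le2\beta_m+2e_{m+L}+2\max_{j\in\mathcal G,\ j>m}\Delta_j ,$$
*where an empty maximum is zero.*

*Proof.* Suppose that $\widehat m\le m$. By (2.1), $D_{m-tL}\le2^{-t}D_m$ whenever $m-tL\ge\widehat m$. Hence $\|\widehat g-\widehat g_m\|\le D_m\le\beta_m+e_{m+L}$. Also $\|\widehat g_m-\bar g\|\le\beta_m+e_m$, and the bound follows.

Suppose that $\widehat m=j>m$. Then $j-L\ge m$ and
$$e_{j+L}-e_j-\beta_m\le D_j<2D_{j-L}\le2(\beta_m+e_j).$$
Thus $e_j\le\frac16e_{j+L}+\Delta_j\le\frac12(e_j+\beta_m)+\Delta_j$, that is, $e_j\le\beta_m+2\Delta_j$. The bound follows from $\|\widehat g-\bar g\|\le\beta_m+e_j$. $\square$

It remains to control $\Delta_j$. Local averages of NOD variables need not be NOD, but they keep the following weaker property.

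**Definition 3.1.** A finite family of $[-1,1]$-valued variables $X_k$ is *balanced* if $\mathrm E\prod_{k\in I}(1+X_k)\le1$ and $\mathrm E\prod_{k\in I}(1-X_k)\le1$ for every index set $I$.

By Lemma 3.1(i), centered NOD variables with values in $[-1,1]$ are balanced. Now take linear combinations of disjoint subfamilies of a balanced family, each with nonnegative coefficients of sum at most one. These are again balanced. Indeed,
$$1\pm\sum\lambda_iX_i=\Big(1-\sum\lambda_i\Big)+\sum\lambda_i(1\pm X_i),$$
and a product of such expressions is a convex combination of the products in the definition.

**Lemma 3.4.** *Let $\{X_k\}$ be balanced, let $\mathcal M$ be a set of disjoint pairs of indices, and let $w_{kl}\in[0,1]$. For $0<\theta\le1/2$ and $t>0$,*
$$\mathrm P\Big(\sum_{\{k,l\}\in\mathcal M}w_{kl}X_kX_l>3\theta\sum_kX_k^2+t\Big)\le e^{-\theta t}.$$

*Proof.* Absorbing $w_{kl}$ into one member of its pair, we may take $w_{kl}=1$. Put
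$$F^\pm=\prod_{\{k,l\}\in\mathcal M}\big\{1-\theta+\theta(1\pm X_k)(1\pm X_l)\big\}.$$
Expanding the product shows that $\mathrm EF^\pm\le1$, so $\mathrm E\sqrt{F^+F^-}\le1$. For a pair with values $x,y$, the two factors are $1+\theta(xy\pm(x+y))\ge1/2$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, the sum of their logarithms is at least
$$2\theta xy-2\theta^2\{(x+y)^2+x^2y^2\}\ge2\theta xy-5\theta^2(x^2+y^2).$$
Hence $\mathrm E\exp\{\theta\sum_{\mathcal M}X_kX_l-3\theta^2\sum X_k^2\}\le1$. Apply Markov's inequality. $\square$

We now compare two levels. Fix $m_0\le j\le J-L$, and put $j'=j+L$, $M=2^L$ and $N=2^{j'}$. For a function $u$ supported in $[0,1]$, let $\Phi u$ be the vector with entries $N^{1/2}\langle u,\phi_{j'k}\rangle$. Only indices $-r\le k\le N+r$ are needed. Let $H$ be the matrix with entries $h_{lk}=\langle\phi_{jl},\phi_{j'k}\rangle$. Its operator norm is at most one, and

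$$\|P_{j'}u\|^2=|\Phi u|^2/N,\qquad\|P_ju\|^2=|H\Phi u|^2/N. \tag{3.5}$$

By (A1), $|h_{lk}|\le2rA^2M^{-1/2}$, and $h_{lk}=0$ if $|k-Ml|>2rM$. Therefore

$$\sum_l|h_{lk}h_{lk'}|\le\frac{C_*}{M}\,I(|k-k'|\le4rM). \tag{3.6}$$

Write $w_{ki}=N^{1/2}\int_{\Gamma_i}\phi_{j'k}$, and let $w_{ki}^\pm$ be its positive and negative parts. Then $\sum_i|w_{ki}|\le2rA$, and

$$\Phi\bar\vartheta=U-V,\qquad U_k=\sum_iw_{ki}^+\vartheta_i,\qquad V_k=\sum_iw_{ki}^-\vartheta_i. \tag{3.7}$$

Let $d=\lceil2r+A\rceil+1$. A *class* is a residue class of indices $k$ modulo $d$. By (A2), the variables $U_k,V_k$ with $k$ in one class involve pairwise disjoint sets of errors.

The letter $\xi$, with or without a subscript, denotes a nonnegative random variable with $\mathrm P(\xi>t)\le Ce^{-t/C}$ for all $t>0$.

**Lemma 3.5.** *Let $\widetilde U,\widetilde V$ be random vectors and $B>0$. Suppose that, within each class, the family of all $\widetilde U_k/B$ and $\widetilde V_k/B$ is balanced. Put $y=\widetilde U-\widetilde V$ and $S=|\widetilde U|^2+|\widetilde V|^2$. Then*
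$$|Hy|^2+\frac SM\le\frac{C_0}M|y|^2+B^2\xi .$$

*Proof.* Take $B=1$. Let $H^\pm$ be the entrywise positive and negative parts of $H$. The vector $Hy$ is a signed sum of $4d$ vectors $H^\pm X$, where $X$ is the restriction of $\widetilde U$ or $\widetilde V$ to one class.

By (3.6), the quadratic form $|H^\pm X|^2$ has coefficients in $[0,C_*/M]$. Its diagonal part is at most $C_*|X|^2/M$. Its off-diagonal terms are indexed by a graph of degree at most $8rM$, whose edges split into $16rM$ sets of disjoint pairs. Apply Lemma 3.4 to each set with $\theta=1/(96rM)$. The off-diagonal part is then at most $C_*|X|^2/M+\xi$. Consequently,
$$|Hy|^2\le16dC_*S/M+\xi_1 .$$

Next apply Lemma 3.4 in each class to the pairs $(\widetilde U_k,\widetilde V_k)$, with $\theta=1/12$. This gives $\sum\widetilde U_k\widetilde V_k\le S/4+\xi_2$. Since $S=|y|^2+2\sum\widetilde U_k\widetilde V_k$, we get $S\le2|y|^2+4\xi_2$. Combining the two bounds proves the lemma. $\square$

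Under NA, the averages in (3.7) can be truncated at their own scale without losing negative dependence. This is the source of the stronger conclusion of Theorem 2.1.

**Lemma 3.6.** *Assume (A3) and $n=2^J$, and let the errors be strictly stationary and NA. If $L_0$ is large enough, then for $m_0\le j\le J-L$,*
$$\Delta_j\le C(e_{m_0}+\zeta_j),$$
*where $\zeta_j\ge0$ and $\mathrm P(\zeta_j>0)\le C2^{-4j}$. If the errors are centered with finite variance, then also $\mathrm E\zeta_j^2\le C2^{-4j}v_{j+L}$.*

*Proof.* Statements involving $v_{j'}$ refer to the case of centered errors with finite variance. Call $k$ *interior* if $r\le k\le N-r$. At most $4r$ indices are not interior. For large $L_0$, at least $N/2$ are interior and $\pi:=N^{-1/2}\le1/4$. The interior pairs $(U_k,V_k)$ are identically distributed, by stationarity and because $n/N$ is an integer.

*Step 1. Truncation.* For interior $k$, subtract medians from $U_k$ and $V_k$ to obtain $U_k'$ and $V_k'$, using the same medians for all $k$. Put $\Omega_k=\max(|U'_k|,|V'_k|)$, and choose $T\ge0$ with
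$$\mathrm P(\Omega_k>T)\le\pi\le\mathrm P(\Omega_k\ge T).$$
A median is within one standard deviation of the mean, and $\operatorname{Cov}(U_k,V_k)\le0$. Therefore

$$\pi T^2\le\mathrm E\Omega_k^2\le2(\operatorname{Var}U_k+\operatorname{Var}V_k)\le2\operatorname{Var}(U_k-V_k)\le4v_{j'}. \tag{3.8}$$

The continuous function $a\mapsto\mathrm E\chi_{3T}(U'_k-a)$ is nonpositive at $2T$ and nonnegative at $-2T$, because $\pi\le1/4$. The same holds for $V'_k$. So there are $a,a'\in[-2T,2T]$ for which
$$\widetilde U_k=\chi_{3T}(U_k'-a),\qquad\widetilde V_k=\chi_{3T}(V_k'-a')$$
have mean zero. Put
$$\rho_k^U=U_k'-a-\widetilde U_k,\qquad\rho_k^V=V_k'-a'-\widetilde V_k .$$
Both are bounded in modulus by $\Omega_k$, and both vanish unless $\Omega_k>T$. For the indices that are not interior, set $\widetilde U_k=\widetilde V_k=0$.

Let $\mu=(\operatorname{med}U_k+a)-(\operatorname{med}V_k+a')$, and define
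$$z=\Phi(\bar\vartheta-\mu1_{[0,1]}),\qquad y=\widetilde U-\widetilde V,\qquad\rho=z-y .$$
For interior $k$ we have $z_k=(U_k'-a)-(V_k'-a')$ and $\rho_k=\rho_k^U-\rho_k^V$. Both $\chi_{3T}(x)$ and $x-\chi_{3T}(x)$ are nondecreasing, so $y_k\rho_k\ge0$. For the other indices $y_k=0$. It follows that

$$|y|\le|z|,\qquad|\rho|\le|z|. \tag{3.9}$$

*Step 2. The truncated part.* If $T=0$, then $y=0$ and we put $\zeta'=0$. Otherwise Lemma 3.1(ii) allows us to apply Lemma 3.5 with $B=3T$, which gives

$$|Hy|^2\le\frac{C_0}M|y|^2+\zeta',\qquad\zeta'=\Big(9T^2\xi-\frac SM\Big)_+ . \tag{3.10}$$

One of the events $\{\pm U'_k\ge T\}$, $\{\pm V'_k\ge T\}$ has probability at least $\pi/4$. Suppose it is $\{U'_k\ge T\}$; the other cases are symmetric. If $a\le T/2$, then $\widetilde U_k\ge T/2$ on this event. If $a>T/2$, then $\widetilde U_k\le-T/2$ on $\{U_k'\le0\}$. So one of $\{\widetilde U_k\ge T/2\}$ and $\{\widetilde U_k\le-T/2\}$ has probability at least $\pi/4$.

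Let $Q$ count the occurrences of that event in a class with at least $N/(2d)$ interior indices. The indicators are NA, so $\mathrm Ee^{-Q}\le e^{-c\pi N}$. Hence $\mathrm P(Q\le c\sqrt N)\le e^{-c\sqrt N}$ for a smaller $c$. Since $S\ge T^2Q/4$, the tail bound for $\xi$, the Cauchy–Schwarz inequality and (3.8) give

$$\mathrm P(\zeta'>0)\le Ce^{-c\sqrt N},\qquad\mathrm E\zeta'\le CT^2e^{-c\sqrt N}\le CN^{-4}v_{j'}. \tag{3.11}$$

*Step 3. The remaining part.* For interior $k$ put $R_k^\pm=\max(\pm\rho_k^U,\pm\rho_k^V,0)$. Then $\mathrm P(R_k^\pm>0)\le\pi$ and $R_k^\pm\le\Omega_k$. Within a class the $R_k^+$ are NA, and so are the $R_k^-$.

Assign to each interior $k$ with $\rho_k\ne0$ a sign $\varsigma$ for which $R_k^\varsigma=\max(R_k^+,R_k^-)$. Then $|\rho_k|\le2R_k^\varsigma$. Call such a $k$ *crowded* if $R_{k'}^\varsigma>0$ for at least nine other interior indices $k'$ of its class with $|k'-k|\le8rM$. Write $\rho=\rho'+\rho''$, where $\rho''$ is the restriction of $\rho$ to the crowded indices.

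An interval of length $8rM$ contains at most nine uncrowded indices of any given class and sign. It therefore contains at most $18d+4r$ nonzero entries of $\rho'$. By (3.6) and $2|st|\le s^2+t^2$,

$$|H\rho'|^2\le\frac{C_*(18d+4r)}M|\rho'|^2. \tag{3.12}$$

For $\rho''$, sum over $k$, the sign, and the boundedly many choices of nine neighbours. Lemma 3.1(i) and (3.8) give

$$\mathrm P(\rho''\ne0)\le CN\pi^{10}=CN^{-4},\qquad\mathrm E|\rho''|^2\le CN\pi^9v_{j'}. \tag{3.13}$$

*Step 4. Conclusion.* Put $\zeta_j=N^{-1/2}(\sqrt{\zeta'}+|\rho''|)$. It has the stated properties by (3.11) and (3.13). By (3.5), (3.9), (3.10) and (3.12), with $\delta=C_1M^{-1/2}$,

$$\|P_j(\bar\vartheta-\mu1_{[0,1]})\|\le\delta(e_{j'}+|\mu|)+\zeta_j. \tag{3.14}$$

The number $\lambda_0=\|P_{m_0}1_{[0,1]}\|\le1$ is positive, because some element of $W_{m_0}$ equals one on $[0,1]$. Projecting onto $W_{m_0}$ in (3.14) gives
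$$\lambda_0|\mu|\le e_{m_0}+\delta(e_{j'}+|\mu|)+\zeta_j .$$
If $\delta\le\lambda_0/2$, then $|\mu|\le2\lambda_0^{-1}(e_{m_0}+\delta e_{j'}+\zeta_j)$. Using (3.14) again,
$$e_j\le2|\mu|+\delta e_{j'}+\zeta_j\le(1+4/\lambda_0)(\delta e_{j'}+\zeta_j+e_{m_0}).$$
It suffices to take $L_0$ so large that $(1+4/\lambda_0)\delta\le1/6$. $\square$

The last lemma is used for the lower bound. Let $F(t)=1/(1+e^{-t})$ be the logistic distribution function and $\bar F=1-F$. An *antithetic vector* of even length $b$ is obtained as follows. Choose a uniform random perfect matching of the $b$ coordinates. Then, independently for each pair, give one coordinate a logistic value and the other its negative. The coordinates are logistic and sum to zero.

**Lemma 3.7.** *If $X$ is an antithetic vector of length $b$, $t_i\in[-\infty,\infty)$ and $u_i=F(t_i)$, then*
$$\mathrm P(X_i>t_i\text{ for all }i)\le\prod_i\bar F(t_i)\,\exp\Big(-\frac1{3b}\sum_{i<l}u_iu_l\Big).$$
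*In particular, $X$ is NOD.*

*Proof.* Given the matching, the pair $\{i,l\}$ contributes the factor
$$(1-u_i-u_l)_+\le(1-u_i)(1-u_l)(1-u_iu_l).$$
Let $\mathcal S$ be a random set, independent of the matching, that contains each $i$ independently with probability $u_i$. The mean of $\prod_{\text{pairs}}(1-u_iu_l)$ is the probability that $\mathcal S$ contains no matched pair. Given $|\mathcal S|=s$, this probability is
$$\prod_{t=0}^{s-1}\frac{(b-2t)_+}{b-t}\le\exp\Big(-\frac1b\binom s2\Big).$$

Put $Q=\binom{|\mathcal S|}2$. We bound $\mathrm Ee^{-Q/b}$ by the differentiation argument of Janson [10]. Let $Q_{il}$ be the number of pairs in $\mathcal S\setminus\{i,l\}$. It is independent of the event $\{i,l\in\mathcal S\}$, and $Q_{il}\le Q\le Q_{il}+2b$. Hence
$$\mathrm E\big[I(i,l\in\mathcal S)e^{-\lambda Q}\big]\ge u_iu_le^{-2\lambda b}\,\mathrm Ee^{-\lambda Q}.$$
Summing over $i<l$ gives $-\frac{d}{d\lambda}\log\mathrm Ee^{-\lambda Q}\ge e^{-2\lambda b}\sum_{i<l}u_iu_l$. Integrate over $[0,1/b]$ and use $(1-e^{-2})/2>1/3$. The lower orthant inequalities follow because $-X$ has the law of $X$ and the marginals are continuous. $\square$

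## 4. Proofs of the main results

Let $m$ attain the minimum in $R^*$, and choose $m'\in\mathcal G$ with $m\le m'<m+L$. Then $\beta_{m'}\le\beta_m$, and $v_{m'+L}\le Cv_m$ by (3.2). So, for centered errors with nonpositive covariances, Lemma 3.3 gives

$$\mathrm E\|\widehat g-\bar g\|^2\le CR^*+C\,\mathrm E\max_{j\in\mathcal G}\Delta_j^2. \tag{4.1}$$

*Proof of Theorem 2.1.* By Lemma 3.6 and (3.2),
$$\mathrm E\max_j\Delta_j^2\le Cv_{m_0}+C\sum_j2^{-4j}v_{j+L}\le Cv_{m_0}\Big(1+\sum_j2^{-j}\Big)\le CR^*.$$
Together with (4.1), this proves (i). For (ii), outside an event of probability $C2^{-4m}$ all $\zeta_j$ with $j>m$ vanish. Then $\Delta_j\le Ce_{m_0}\le Ce_{m+L}$ for these $j$, and Lemma 3.3 applies. $\square$

*Proof of Theorem 2.2.* The estimator is scale equivariant, so we may take $\sigma=1$. Fix $j\in\mathcal G$ and $T>0$, and put
$$\vartheta_i'=\chi_T(\vartheta_i)-\mathrm E\chi_T(\vartheta_i),\qquad\vartheta_i''=\vartheta_i-\vartheta_i'.$$
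Both families are centered and NOD, with $|\vartheta_i'|\le2T$ and $\operatorname{Var}\vartheta_i''\le T^{2-p}$.

Form the vectors (3.7) from $\vartheta'$. By the observations after Definition 3.1, they satisfy the hypothesis of Lemma 3.5 with $B=4rAT$. Take $L_0$ so large that $C_0/M\le1/36$. Then (3.5) gives
$$\|P_j\bar\vartheta'\|\le\tfrac16\|P_{j+L}\bar\vartheta'\|+CT(2^{-j}\xi_j)^{1/2},$$
and therefore

$$\Delta_j\le CT(2^{-j}\xi_j)^{1/2}+2\|P_{j+L}\bar\vartheta''\|. \tag{4.2}$$

Applying (3.2) to $\vartheta''$, we obtain
$$\mathrm E\Delta_j^2\le C\big(T^22^{-j}+T^{2-p}2^j/n\big).$$

If $y_j:=2^jn^{-1/2}\ge1$, choose $T=y_j^{2/p}$. Then $\mathrm E\Delta_j^2\le Cn^{-1/2}y_j^{4/p-1}$. If $y_j<1$, use instead $\mathrm E\Delta_j^2\le v_j\le Cn^{-1/2}y_j$. Since $p>4$, both bounds are summable geometric sequences. Thus $\sum_j\mathrm E\Delta_j^2\le Cn^{-1/2}$, and (4.1) completes the proof. $\square$

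*Proof of Theorem 2.3.* We first bound a bias. Suppose that $g=\bar g$, $|g|\le\eta$, and $g$ has at most $q$ jumps, counting the points $0$ and $1$. The kernel is local and reproduces constants, so $P_mg=g$ at distance more than $2r2^{-m}$ from the jumps. Also $|P_mg|\le C\eta$. Hence

$$\beta_m^2\le C\eta^2q2^{-m}. \tag{4.3}$$

(i) Let $b$ be the smallest even integer with $b\ge\sqrt n$. Put
$$\kappa=\lceil C_2K^2\rceil,\qquad\eta^2=\frac1{500\kappa b},$$
where $C_2$ is a large constant fixed in Step 3. The constant $c$ of the theorem is chosen after $C_2$. If it is small, then $1\le K\le cn^{1/6}$ forces $n$ to be large and $\kappa b\le n$.

*Step 1. Two error sequences.* Divide $\mathbb Z$ into *blocks* of length $b$ with a uniform random offset, and fill the blocks with independent antithetic vectors. Call the result $\{\varepsilon_i\}$. It is stationary, and it is NOD by Lemma 3.7.

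Next, a *segment* consists of $\kappa b$ consecutive integers, and a *period* consists of $\lceil2n/(\kappa b)\rceil\le3n/(\kappa b)$ consecutive segments. We fill a period in one of two modes, each chosen with probability $1/2$.

- **Mode A.** Take a copy of $\{\varepsilon_i\}$. On the $l$th segment add the constant $\eta\varsigma_l$, where the $\varsigma_l$ are independent symmetric signs.
- **Mode B.** Fill each segment with an antithetic vector of length $\kappa b$. Add to each coordinate $\eta$ times its own independent symmetric sign.

All ingredients are independent. Divide $\mathbb Z$ into periods with a uniform random offset, fill them independently, and call the result $\{\varepsilon_i^*\}$. This sequence is stationary. In both modes, each coordinate is a logistic variable plus an independent $\pm\eta$. Both sequences therefore have mean zero and satisfy the tail bound of the theorem.

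*Step 2. The sequence $\{\varepsilon_i^*\}$ is NOD.* It suffices to treat one period. By symmetry it suffices to treat upper orthants. Fix thresholds $t_i$ and put $u_i=F(t_i)$. Let $p_i=\frac12\{\bar F(t_i-\eta)+\bar F(t_i+\eta)\}$ be the marginal probability of exceeding $t_i$, and write
$$\bar F(t_i\mp\eta)=p_i(1\pm a_i).$$
We have $(\log\bar F)'=-F$, $0\le(\log F)'\le1$ and $e^{2\eta}\le2$. It follows that
$$0\le a_i=\tanh\Big(\frac12\int_{t_i-\eta}^{t_i+\eta}F\Big)\le\sqrt2\,\eta u_i,\qquad F(t_i\pm\eta)\ge u_i/\sqrt2 .$$

Let $q_l$ be the sum of $u_iu_{i'}$ over the pairs $i<i'$ in segment $l$, and put $z=\sum_lq_l/(6\kappa b)$. In mode B, condition on the signs, apply Lemma 3.7, and average over the signs. The orthant probability is at most $e^{-z}\prod p_i$.

In mode A, condition on the offset of the blocks. Let $q_l'$ be the part of $q_l$ coming from pairs in a common block. For each segment,
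$$\mathrm E\prod_i(1+\varsigma_la_i)=\sum_{|I|\text{ even}}\ \prod_{i\in I}a_i\le\exp\Big(\sum_{i<i'}a_ia_{i'}\Big)\le e^{2\eta^2q_l}.$$
Lemma 3.7 now bounds the orthant probability by

$$\prod_ip_i\cdot\exp\sum_l\Big(2\eta^2q_l-\frac{q_l'}{6b}\Big). \tag{4.4}$$

Let $r_l$ be the sum of the $u_i$ over segment $l$, so that $q_l\le r_l^2/2$. A segment meets at most $2\kappa$ blocks. By the Cauchy–Schwarz inequality, $2q_l'\ge r_l^2/(2\kappa)-r_l$.

If $r_l\ge4\kappa$, then $q_l'\ge q_l/(4\kappa)$, and the $l$th term in (4.4) is nonpositive. If $r_l<4\kappa$, that term is at most $16\eta^2\kappa^2$. So the sum in (4.4) is at most
$$16\eta^2\kappa^2\cdot\frac{3n}{\kappa b}=\frac{48n}{500b^2}\le\frac1{10}.$$
It is also at most $2\eta^2\sum_lq_l\le z/10$.

Put $y=\min(1,z)$. Averaging the two modes bounds the orthant probability by $\frac12(e^{y/10}+e^{-y})\prod p_i$. The first factor is convex in $y$ and is at most one at $y=0$ and $y=1$. This proves that $\{\varepsilon_i^*\}$ is NOD.

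*Step 3. The benchmarks.* Let $\mathcal T$ be the set of vectors $\tau\in\{-\eta,\eta\}^n$ that are constant on the segments of some division of $\mathbb Z$ into segments. Let $\mathrm P_\tau$ be the model with $g=\bar\tau$ and errors $\varepsilon_i$. Let $\mathrm P_0$ be the model with $g=0$ and errors $\varepsilon_i^*$.

Under $\mathrm P_0$, (3.2) gives $R^*\le v_{m_0}\le C/n$.

Under $\mathrm P_\tau$, choose $m$ with $b\sqrt\kappa\le n2^{-m}<2b\sqrt\kappa$. For large $n$ it lies in $[m_0,J-L]$. Complete blocks sum to zero, so $\operatorname{Var}(\sum_{i\le n}\varepsilon_i)\le Cb$. Covariances vanish at lags of $b$ or more, so $G_m\le C(2^mb/n)^2/n\le C/(\kappa n)$. By (3.1) and $\kappa b\le n$,
$$v_m\le C2^m\Big(\frac b{n^2}+\frac1{\kappa n}\Big)\le\frac C{b\kappa^{3/2}}\le C\eta^2\kappa^{-1/2}.$$
By (4.3) with $q\le4n/(\kappa b)$, also $\beta_m^2\le C\eta^2\kappa^{-1/2}$.

Fix $C_2$ so large that $KR^*\le\eta^2/8$ under every $\mathrm P_\tau$. Since $\eta^2\asymp K^{-2}n^{-1/2}$, the condition $K\le cn^{1/6}$ with small $c$ gives $KR^*\le\eta^2/32$ under $\mathrm P_0$.

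*Step 4. Comparison of the models.* If $\mathrm E_\tau\|\widetilde g-\bar\tau\|^2\ge\eta^2/4$ for some $\tau\in\mathcal T$, the assertion holds in the model $\mathrm P_\tau$. Otherwise
$$\eta^2=\|\bar\tau\|^2\le2\mathrm E_\tau\|\widetilde g-\bar\tau\|^2+2\mathrm E_\tau\|\widetilde g\|^2$$
shows that $\mathrm E_\tau\|\widetilde g\|^2\ge\eta^2/4$ for all $\tau\in\mathcal T$.

Under $\mathrm P_0$, with probability at least $1/4$, the indices $1,\dots,n$ lie in one period and that period is in mode A. On this event, given the offset of the periods and the signs, the data have the law they have under $\mathrm P_\tau$ for some $\tau\in\mathcal T$. Hence
$$\mathrm E_0\|\widetilde g\|^2\ge\eta^2/16\ge KR^*+\eta^2/32,$$
which proves (i).

(ii) Let $\kappa=2\lceil C_3K\rceil$, with $C_3$ large. For small $c$ we have $\kappa\le n$. Divide $\mathbb Z$ into blocks of length $\kappa$ with a uniform random offset, and toss one coin for the whole sequence. With probability $1/\kappa$, fill each block with a single symmetric sign, independently over the blocks. Otherwise fill the blocks with independent uniform arrangements of $\kappa/2$ plus signs and $\kappa/2$ minus signs.

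Given the offset, two coordinates in the same block have covariance
$$\frac1\kappa-\frac{1-1/\kappa}{\kappa-1}=0,$$
and coordinates in different blocks are also uncorrelated. Uncorrelated symmetric signs are independent, so the sequence is pairwise independent. Let $\mathrm P_0$ have these errors and $g=0$. Then $R^*\le C/n$.

Let $\mathrm P_\tau$ have zero errors and $g=\bar\tau$, where $\tau\in\{-1,1\}^n$ is constant on blocks. By (4.3) with $m=J-L$, we have $R^*\le C/\kappa\le1/(8K)$ if $C_3$ is large.

As in Step 4, either the risk is at least $1/4$ under some $\mathrm P_\tau$, or it is at least $1/(4\kappa)$ under $\mathrm P_0$. In the first case it is at least $KR^*+1/8$. In the second it is at least $KR^*+1/(8\kappa)$, provided $K\le cn^{1/2}$ with $c$ small. $\square$

*Proof of Corollary 2.1.* Put $\rho_h=-\operatorname{Cov}(\vartheta_1,\vartheta_{1+h})\ge0$ and $S_k=\vartheta_1+\dots+\vartheta_k$. Since $\operatorname{Var}S_k\ge0$ for all $k$, the number $\rho_*=\operatorname{Var}\vartheta_1-2\sum_{h\ge1}\rho_h$ is nonnegative, and
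$$\frac{\operatorname{Var}S_k}k=\rho_*+2\sum_{h\ge1}\rho_h\min(1,h/k).$$
This is nonincreasing in $k$. For $k=n2^{-m}$, each of the two terms in braces in (3.1) is therefore at most $\operatorname{Var}S_k/(nk)$. Thus
$$v_m\le Ck^{-2}\operatorname{Var}S_k=O\big((2^m/n)^\gamma\big).$$

Locality and polynomial reproduction give $\|g-P_mg\|=O(2^{-m\nu})$. Also $\|g-\bar g\|=O(n^{-\min(\nu,1)})$. By Theorem 2.1(i), uniformly in $m_0\le m\le J-L$,
$$\mathrm E\|\widehat g-g\|^2=O\big(2^{-2m\nu}+(2^m/n)^\gamma+n^{-2\min(\nu,1)}\big).$$
Take $2^m\asymp n^{\gamma/(2\nu+\gamma)}$. The last term is no larger in order than the first two, because $\gamma\le2$. $\square$

*Proof of Corollary 2.2.* Take $\sigma=1$, and choose $m\in\mathcal G$ with $2^m\asymp n^{1/3}$. Then $\|g-\bar g\|\to0$ and $\beta_m\to0$. Fix $T$, and split $\vartheta=\vartheta'+\vartheta''$ as in the proof of Theorem 2.2. Lemma 3.3 and (4.2) give
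$$\|\widehat g-\bar g\|\le2\beta_m+2\|P_{m+L}\bar\vartheta'\|+CTn^{-1/6}\max_j\xi_j^{1/2}+6\|\bar\vartheta''\|.$$

The third term tends to zero completely, by the exponential tails of the at most $J$ variables $\xi_j$.

For the second term, use (3.7) at level $m+L$, where $\sum_iw_{ki}^2\le Cn^{-2/3}$. Hoeffding's bound holds for $U_k$ and $V_k$ by Lemma 3.1(i). Hence this term exceeds a given $\epsilon>0$ with probability at most $Cn\exp(-c\epsilon^2n^{2/3}/T^2)$, which is summable.

For the last term, $\|\bar\vartheta''\|^2\le(A/n)\sum_i(\vartheta_i'')^2$. The squares of the positive parts of the $\vartheta_i''$ are NOD, and so are the squares of the negative parts. Lemma 3.1(iii) with $q=p/2$ gives
$$\mathrm P\big(\|\bar\vartheta''\|^2>AT^{2-p}+\epsilon\big)=O\big(n^{-p/4}\log^{p/2}n\big),$$
which is summable because $p>4$. Since $T$ can be taken arbitrarily large, the corollary follows. $\square$
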